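\documentclass{llncs}

\usepackage{amsmath,amssymb}
\usepackage{tikz}

\def\A{{\mathcal A}}
\def\Hs{{\mathcal H}}
\def\Ev{{\mathcal E}}
\def\Od{{\mathcal O}}
\def\Un{{\mathcal U}}
\newcommand{\pop}{\mathrm{pop}}
\newcommand{\DB}{D_{\mathrm{bip}}}
\newcommand{\DG}{D_{\mathrm{gen}}}
\newcommand{\parP}{{\oplus}\mathrm{P}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\pagestyle{plain}
\title{Limits of Removing Capacities\\ in Counting Popular Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study whether house capacities can be removed when \textit{popular
matchings} are counted. Acharyya, Chakraborty and Jha reduced counting with
ties and unit capacities to counting perfect matchings. They noted that
splitting a house of capacity $c$ into $c$ tied copies overcounts, and left
open whether this translation can be made useful for counting.

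\smallskip
We first consider \textit{gadgets} that replace a house. The
\textit{distortion} of a gadget is the ratio of the largest to the smallest
factor by which it overcounts. As the number of applicants grows, the least
distortion attainable with ties and unit houses tends to
$\max_{0\le\ell\le c}(c!)^{\ell/c}/\ell!=e^{c/e+O(\log c)}$. If the gadget may
be any graph with nonnegative weights, then distortion $1$ is attainable for
every number of applicants if and only if $c\le4$, and the least distortion
tends to $e^{\gamma c+O(\log c)}$ for an explicit $\gamma\approx0.0896$. These
bounds need no complexity assumption and hold for gadgets of any size.

\smallskip
We then consider arbitrary polynomial-time reductions. With ties and unit
capacities, we count popular matchings modulo any fixed power of two in
polynomial time. With strict lists and capacities at most two, we show that the
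parity of the count is $\parP$-complete. So no parsimonious reduction turns
capacities into ties unless $\mathrm P=\parP$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A \textit{house allocation} instance $I$ has a set $\A$ of \textit{agents} and
a set $\Hs$ of \textit{houses}. Every agent ranks a nonempty set of houses, and
every house $h$ has a positive integer \textit{capacity} $c(h)$. A
\textit{matching} gives each agent at most one house from her list and gives
each house $h$ to at most $c(h)$ agents. When two matchings are compared, an
agent votes for the one in which her house is better, any listed house being
better than none. A matching is \textit{popular} if it loses no such vote. We
write $\pop(I)$ for the number of popular matchings. In the \textit{House
Allocation problem with Ties} (HAT) all capacities are $1$ and lists may have
ties. In the \textit{Capacitated House Allocation problem} (CHA) lists are
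strict and capacities are arbitrary.

Popularity goes back to G\"ardenfors \cite{Gar}. Popular matchings were
characterized for HAT in \cite{AIKM} and for CHA in \cite{MS}. McDermid and
Irving \cite{MI} count them in linear time when there are neither ties nor
capacities, and Nasre \cite{Nas} proved that counting in HAT is \#P-hard.
Acharyya, Chakraborty and Jha \cite{ACJ} proved the same for CHA. They also gave
an FPRAS for HAT, by building a bipartite graph whose number of perfect
matchings is a known multiple of $\pop(I)$ and applying \cite{JSV}.

Our starting point is a remark in \cite{ACJ}. One can turn a CHA instance into a
HAT instance by splitting each house of capacity $c$ into $c$ tied copies. This
suffices for finding a popular matching. For counting it does not, because $k$
occupants can be placed in the copies in $c!/(c-k)!$ ways, and $k$ varies from
one popular matching to another. The remark leaves open whether there is a map
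between the two sets of matchings that is useful for counting. Approximability
itself is no longer at stake, since the recent FPRAS for common bases of two
matroids \cite{OAbases,CL} covers CHA (see Section~\ref{sec:ties}). That
algorithm does not say whether capacities can be expressed by ties, or by
perfect matchings in general graphs, which now have an FPRAS too \cite{OApm}.
We describe our results on this question in three settings.

\medskip\noindent
\textbf{Simulation by ties.}
Replace a house of capacity $c$ with $d$ applicants by any structure of new unit
houses and new agents. Each set of at most $c$ applicants can then be
accommodated in some number of ways. The \textit{distortion} is the ratio of the
largest of these numbers to the smallest. In Section~\ref{sec:ties} we prove
that, as $d\to\infty$, the infimum of the distortion tends to
\[
\Delta_c=\max_{0\le\ell\le c}\frac{(c!)^{\ell/c}}{\ell!}=e^{c/e+O(\log c)} .
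\]
For example, $\Delta_2=\sqrt2$. The optimum is reached by the tied copies of
\cite{ACJ} with a suitable weight on each vacant copy.

\medskip\noindent
\textbf{Simulation by perfect matchings.}
Now let the replacement be any graph with nonnegative weights. In
Section~\ref{sec:general} we show that for $c\le4$ the uneven overcount is
cancelled exactly by joining the copies in a weighted path. This extends the
reduction of \cite{ACJ} to CHA with capacities at most four, with a
non-bipartite graph as its output. Four is the limit: for every $c\ge5$ the
distortion is at least $\sqrt{6/5}-o(1)$ as $d\to\infty$. We also determine the
exponential growth rate of the optimal distortion, and characterize the weight
sequences on the number of occupants that can be simulated for all $d$.

\medskip\noindent
\textbf{Arbitrary reductions.}
A reduction need not work house by house. In Section~\ref{sec:parity} we show
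that $\pop(I)\bmod2^k$ is computable in polynomial time in HAT for fixed $k$.
In CHA, already $\pop(I)\bmod2$ is $\parP$-complete, for lists of length two and
capacities at most two. Unless $\mathrm P=\parP$, this excludes every
polynomial-time reduction to HAT that preserves the count or multiplies it by an
odd number.

\medskip\noindent
\textbf{Remark:}
The closest earlier work on gadgets is by McQuillan \cite{McQ}. He showed that
functions realized by matching gadgets have a property called
\textit{windability}, and asked about the converse. Huang, Lu and Zhang
\cite{HLZ} proved that the constraint ``at most $c$'' is windable for $c\le7$.
Windability therefore cannot detect our threshold, and the case $c=5$ shows that
the converse fails. Our obstruction comes from the theorem of Heilmann and Lieb
\cite{HL} on zeros of matching polynomials. Choe, Oxley, Sokal and Wagner
\cite{COSW} applied it to transversal matroids whose bases can be given equal
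weight by a bipartite graph, which is a bipartite gadget question of the same
kind. Wagner \cite{Wag} related degree constraints to zeros of univariate
polynomials. Gadgets for exact degrees go back to Tutte \cite{Tut}. Parity as an
obstacle to parsimonious reductions is familiar from Valiant's work on the
permanent \cite{Val}. Guo, Lu and Valiant \cite{GLV} classify parity problems
with symmetric constraints on general graphs; we need a bipartite version and
prove it directly.

\section{Simulation in House Allocation problem with Ties}
\label{sec:ties}

We begin with the known characterizations. As usual, every agent $a$ gets a
private last-resort house $l(a)$ of capacity $1$ at the end of her list, which
stands for being unmatched.

In a CHA instance, let $f(a)$ be the first choice of $a$, and let $f(h)$ be the
set of agents whose first choice is $h$. Let $s(a)$ be the best house
$h\ne f(a)$ on the list of $a$ with $|f(h)|<c(h)$.

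\begin{lemma}[\cite{MS}]
\label{lem:cha}
A matching of a CHA instance is popular if and only if every agent $a$ gets
$f(a)$ or $s(a)$, and every house $h$ gets exactly $\min\{c(h),|f(h)|\}$ agents
of $f(h)$.
\end{lemma}

Call $h$ \textit{contested} if $|f(h)|>c(h)$, and call an agent \textit{free} if
her first choice is contested. Put $c'(h)=c(h)$ for contested houses and
$c'(h)=c(h)-|f(h)|$ for the others. By Lemma~\ref{lem:cha}, $\pop(I)$ counts the
ways to send each free agent to $f(a)$ or $s(a)$ so that a contested house gets
exactly $c'(h)$ of them and any other house gets at most $c'(h)$. The sets of
agents sent to $s(a)$ are thus the bases of one partition matroid that are
independent in another. This is why \cite{OAbases,CL} give an FPRAS.

In a HAT instance, let $G_1$ be the graph of first-choice edges. Its
Gallai--Edmonds decomposition \cite{LP} splits the vertices into the sets $\Ev$,
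$\Od$, $\Un$ of \textit{even}, \textit{odd} and \textit{unreachable} vertices.
The even vertices are those missed by some maximum matching, and the odd
vertices are their neighbours. Every maximum matching covers $\Od\cup\Un$, uses
only $\Od\Ev$ and $\Un\Un$ edges, and has size $|\Od|+|\Un|/2$. Let $s(a)$ now
be the set of best even houses of $a$. By \cite{AIKM}, a matching is popular if
and only if it contains a maximum matching of $G_1$ and gives every agent $a$ a
first choice or a house of $s(a)$. The following restatement underlies the
reduction in \cite{ACJ}.

\begin{lemma}
\label{lem:hat}
Let $G^*$ consist of the $\Od\Ev$ and $\Un\Un$ edges of $G_1$ and the edges from
each even agent $a$ to $s(a)$. Let $R$ be the set of houses in $\Od\cup\Un$. The
popular matchings of the HAT instance are the matchings of $G^*$ that cover
$\A\cup R$.
\end{lemma}

\begin{proof}
A popular matching has this form by the facts above. Conversely, the edges of
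$G^*$ outside $G_1$ join even vertices. So a matching of $G^*$ that covers
$\A\cup R$ covers $\Od\cup\Un$ by edges of $G_1$, and it has $|\Od|+|\Un|/2$
such edges. Hence it is popular. \qed
\end{proof}

\subsection{Gadgets and their Zeros}

A \textit{weighted graph} has a nonnegative real weight $w_e$ on each edge and a
nonnegative real \textit{vacancy weight} $w_v$ on each vertex. Put
\[
Z(\Gamma)=\sum_{M\text{ a matching of }\Gamma}\ \prod_{e\in M}w_e
\prod_{v\text{ not covered by }M}w_v .
\]

\begin{definition}
A \textbf{gadget} is a finite weighted graph $\Gamma$ with distinct vertices
$p_1,\dots,p_d$ of vacancy weight $0$, called \textbf{ports}. Its
\textbf{signature} is
\[
F(S)=Z(\Gamma-\{p_i:i\notin S\}),\qquad S\subseteq\{1,\dots,d\}.
\]
The gadget is \textbf{bipartite} if $\Gamma$ has a bipartition with all ports on
one side. It has \textbf{capacity} $c<d$ if $F(S)>0$ exactly when $|S|\le c$. In
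that case its \textbf{distortion} is the maximum of $F(S)/F(T)$ over
$|S|,|T|\le c$, and it is \textbf{exact} if the distortion is $1$.
\end{definition}

The ports are the applicants for the house, and $F(S)$ is the weighted number of
ways to accommodate precisely those in $S$. A gadget drawn with dangling edges
takes this form when a port is put at each loose end. Let $\DG(c,d)$ be the
infimum of the distortion over all gadgets of capacity $c$ with $d$ ports, and
let $\DB(c,d)$ be the infimum over the bipartite ones. Both are nondecreasing in
$d$, since a port can be deleted. We denote their limits by $\DG(c)$ and
$\DB(c)$.

All our constructions have the following shape.

\begin{lemma}
\label{lem:copies}
Let $C$ be a weighted graph, whose vertices we call copies. Let $Z_C(x)$ be the
value of $Z(C)$ after adding $x$ to every vacancy weight. Join $d$ ports to all
copies by edges of weight $1$. Then $F(S)$ is $|S|!$ times the coefficient of
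$x^{|S|}$ in $Z_C(x)$.
\end{lemma}

\begin{proof}
We have $Z_C(x)=\sum_Tx^{|T|}Z(C-T)$. The ports in $S$ can be matched onto a
given set $T$ of $|S|$ copies in $|S|!$ ways. \qed
\end{proof}

For the lower bounds, let $F_k$ be the average of $F(S)$ over the sets of size
$k$, and put
\[
P(x)=\sum_SF(S)\,x^{|S|}=\sum_kF_k\binom dk x^k .
\]
The next lemma is a consequence of the Heilmann--Lieb theorem \cite{HL}; see
also \cite{COSW}. We include the short proof.

\begin{lemma}
\label{lem:zeros}
Suppose that $F$ is not identically zero. Then $P$ has no zero with positive
real part. If the gadget is bipartite, all zeros of $P$ lie in $(-\infty,0]$.
\end{lemma}

\begin{proof}
Allow complex vacancy weights for the moment. We claim that if all of them have
positive real part, then $Z(\Gamma)\ne0$ and $Z(\Gamma)/Z(\Gamma-v)$ has
positive real part for every $v$. This follows by induction on the number of
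vertices from
\[
\frac{Z(\Gamma)}{Z(\Gamma-v)}
=w_v+\sum_{u\sim v}w_{uv}\,\frac{Z(\Gamma-v-u)}{Z(\Gamma-v)},
\]
because the open right half-plane is closed under taking reciprocals.

Give each port vacancy weight $y$, add $\eta>0$ to every other vacancy weight,
and call the resulting value $Z_\eta(y)$. By the claim, $Z_\eta$ has no zero in
$\Omega=\{\re y>0\}$.

For a bipartite gadget we can take
$\Omega=\mathbb C\setminus(-\infty,0]$ instead. Given $y$ in this set, choose
$|\theta|<\pi/2$ with $\re(e^{i\theta}y)>0$. Multiply the vacancy weights by
$e^{i\theta}$ on the side of the ports and by $e^{-i\theta}$ on the other side.
The difference between the numbers of uncovered vertices on the two sides is the
same for all matchings, so $Z$ is multiplied by a nonzero constant. All vacancy
weights now have positive real part, and so $Z_\eta(y)\ne0$.

As $\eta\to0$, $Z_\eta(y)$ tends to the nonzero polynomial $y^dP(1/y)$. By
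Hurwitz's theorem the limit has no zero in $\Omega$. In both cases $\Omega$ is
closed under taking reciprocals, and the lemma follows. \qed
\end{proof}

Already $1+3x+3x^2$ has non-real zeros, so no exact bipartite gadget has
capacity two and three ports. To get sharp bounds we use Newton's inequalities
\cite{HLP}: if $\sum_{j=0}^na_jy^j$ has positive coefficients and only real
zeros, then the sequence $a_j/\binom nj$ is log-concave.

\begin{lemma}
\label{lem:newton}
Consider a gadget with capacity $c$, $d$ ports and distortion $D$. Let
$k_0<\dots<k_n$ be an arithmetic progression in $\{0,\dots,c\}$ such that
$\sum_jF_{k_j}\binom d{k_j}y^j$ has only real zeros. Put
$r_j=k_j!\binom nj$. If $0\le i<j<l\le n$ and $j=(1-\theta)i+\theta l$, then
\[
D\ \ge\ (1-c/d)^c\,\frac{r_j}{r_i^{1-\theta}\,r_l^{\theta}} .
\]
\end{lemma}

\begin{proof}
Write $\binom dk=\pi_kd^k/k!$, where $(1-c/d)^c\le\pi_k\le1$ for $k\le c$. Apply
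Newton's inequalities and drop the geometric factor $d^{k_j}$. This shows that
$F_{k_j}\pi_{k_j}/r_j$ is log-concave in $j$. Let $F_{\max}$ and $F_{\min}$ be
the largest and smallest positive values of $F$. Then
\[
\frac{F_{\max}}{r_j}\ \ge\ \frac{F_{k_j}\pi_{k_j}}{r_j}\ \ge\
\frac{F_{\min}\,(1-c/d)^c}{r_i^{1-\theta}\,r_l^{\theta}},
\]
as required. \qed
\end{proof}

\subsection{Optimality of Tied Copies}

\begin{theorem}
\label{thm:bip}
For $d>c\ge1$ we have $(1-c/d)^c\Delta_c\le\DB(c,d)\le\Delta_c$. Hence
$\DB(c)=\Delta_c=e^{c/e+O(\log c)}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:zeros}, we may apply Lemma~\ref{lem:newton} with $n=c$ and
$k_j=j$, so that $r_j=c!/(c-j)!$. For $0<\ell<c$ take $(i,j,l)=(0,c-\ell,c)$.
Then
\[
\frac{r_j}{r_i^{1-\theta}\,r_l^\theta}
=\frac{c!/\ell!}{(c!)^{1-\ell/c}}=\frac{(c!)^{\ell/c}}{\ell!}.
\]
The terms $\ell=0$ and $\ell=c$ in the definition of $\Delta_c$ equal $1$, so the
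lower bound follows.

For the upper bound, let $C$ consist of $c$ isolated copies of vacancy weight
$\mu=(c!)^{1/c}$. By Lemma~\ref{lem:copies}, $F(S)=c!\,\mu^\ell/\ell!$ with
$\ell=c-|S|$. The sequence $\mu^\ell/\ell!$ is log-concave and equals $1$ at
$\ell=0$ and $\ell=c$. Its minimum on this range is therefore $1$, and its
maximum is $\Delta_c$. The maximum is attained at $\ell=\lfloor\mu\rfloor$.
Stirling's formula gives $\mu=c/e+O(\log c)$ and
$\Delta_c=e^{\mu+O(\log c)}$. \qed
\end{proof}

We now state the theorem as an example about popular matchings. The CHA instance
$I_{c,d}$ has a house $h$ of capacity $c$ and unit houses $g_1,\dots,g_d$. For
each $i$ it has an agent $a_i$ with list $[g_i,h]$ and an agent $b_i$ with list
$[g_i]$. For $S\subseteq\{1,\dots,d\}$, let $M_S$ give $h$ to $a_i$ and $g_i$ to
$b_i$ when $i\in S$, and give $g_i$ to $a_i$ and $l(b_i)$ to $b_i$ otherwise. By
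Lemma~\ref{lem:cha}, the popular matchings are the $M_S$ with $|S|\le c$.

A \textit{replacement} of $h$ is a HAT instance obtained by deleting $h$ and
adding new houses and new agents. The new agents list only new houses, each
$a_i$ may list any new houses strictly below $g_i$, and the lists of the $b_i$
do not change. To \textit{project} a matching, forget the new agents and read
every new house as $h$. The replacement is \textit{faithful} if the projections
of its popular matchings are exactly the popular matchings of $I_{c,d}$.

\begin{corollary}
Let $d>c\ge1$. In every faithful replacement, the numbers of popular preimages
of some two popular matchings of $I_{c,d}$ have ratio at least
$(1-c/d)^c\Delta_c$. For every $\eta>0$ there is a faithful replacement in which
all such ratios are at most $\Delta_c+\eta$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:hat} to the replacement. Let $\Gamma$ be the subgraph of
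$G^*$ induced by the $a_i$, the new agents with their last resorts, and the new
houses. Take the $a_i$ as ports. Give weight $1$ to edges and to houses outside
$R$, and weight $0$ to the other vertices. This is a bipartite gadget.

Each set $\{a_i,b_i,g_i\}$ is a component of $G_1$ in which both agents are
even. So $G^*$ contains the edges $a_ig_i$, $b_ig_i$ and $b_il(b_i)$, and
neither $l(a_i)$ nor $l(b_i)$ is in $R$. Hence, for every $S$, exactly $F(S)$
popular matchings project to $M_S$. If the replacement is faithful, then
$\Gamma$ has capacity $c$ and Theorem~\ref{thm:bip} applies.

For the second claim we may assume $c\ge2$. Replace $h$ by $c$ tied copies. For
each copy add $v-1$ houses and $u$ agents, where $1\le u<v$. These agents list
the copy and the $v-1$ houses as a single tie. In this component of $G_1$ all
houses are even and all agents are odd. The $u$ agents can be housed in
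$(v-1)!/(v-1-u)!$ ways if some $a_i$ takes the copy, and in $v!/(v-u)!$ ways
otherwise. Up to a constant factor, each copy thus has vacancy weight
$v/(v-u)$. This can be made arbitrarily close to $(c!)^{1/c}$. \qed
\end{proof}

\section{Simulation by Perfect Matchings in General Graphs}
\label{sec:general}

In this section we allow gadgets that are not bipartite.

\subsection{Characterization of Symmetric Signatures}

For signatures that depend only on the number of occupants, and that are wanted
for all $d$, Lemma~\ref{lem:zeros} is the only obstruction.

\begin{theorem}
\label{thm:char}
Let $q_0,\dots,q_c$ be nonnegative and not all zero, let $q_k=0$ for $k>c$, and
put $g(x)=\sum_kq_kx^k/k!$.
\begin{enumerate}
\item[(i)] Gadgets with $F(S)=q_{|S|}$ exist for all $d$ if and only if $g$ has
no zero with positive real part.
\item[(ii)] Bipartite gadgets with $F(S)=q_{|S|}$ exist for all $d$ if and only
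if $g$ has only real zeros.
\end{enumerate}
\end{theorem}

\begin{proof}
For such gadgets $P(x/d)$ tends to $g(x)$ as $d\to\infty$. Necessity follows
from Lemma~\ref{lem:zeros} and Hurwitz's theorem.

Conversely, under the condition in (i), $g$ is a positive constant times a
product of factors $x+\alpha$ and $x^2+\beta x+\alpha$ with $\alpha,\beta\ge0$.
The first is $Z_C(x)$ for a single copy of vacancy weight $\alpha$. The second
is $Z_C(x)$ for two copies of vacancy weights $\beta$ and $0$, joined by an edge
of weight $\alpha$. Apply Lemma~\ref{lem:copies} to the disjoint union of these
graphs. Then add an isolated vertex whose vacancy weight is the constant. Under
the condition in (ii) only factors $x+\alpha$ with $\alpha\ge0$ are needed, so
the gadget is bipartite. \qed
\end{proof}

\subsection{Capacities at most Four}

An exact gadget corresponds to $g(x)=\sum_{k\le c}x^k/k!$. For $c\le4$ we can
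realize it with integer weights. Let $C$ be a path on $c$ copies. The first copy
has vacancy weight $c$, the others have vacancy weight $0$, and the edge weights
are listed below, starting from the first copy.
\[
\begin{array}{c@{\quad}c@{\quad}l}
c&\text{edges}&Z_C(x)\\ \hline
1&\text{none}&x+1\\
2&2&(x+2)x+2=x^2+2x+2\\
3&4,2&(x+3)(x^2+2)+4x=x^3+3x^2+6x+6\\
4&6,2,4&(x+4)(x^3+6x)+6(x^2+4)=x^4+4x^3+12x^2+24x+24
\end{array}
\]
In each row $Z_C(x)=c!\sum_{k\le c}x^k/k!$. By Lemma~\ref{lem:copies}, the
resulting \textit{path gadget} has $F(S)=c!$ for $|S|\le c$ and $F(S)=0$
otherwise. Figure~\ref{fig:path} shows the case $c=4$.

\begin{figure}
\centering
\begin{tikzpicture}[x=1.5cm,y=1.4cm]
\foreach \i in {1,...,5}
  \node[circle,draw,inner sep=1.5pt] (p\i) at (\i-0.5,1) {$p_\i$};
\foreach \j/\w in {1/4,2/0,3/0,4/0}
  \node[rectangle,draw,minimum size=5mm] (h\j) at (\j,0) {$\w$};
\foreach \i in {1,...,5} \foreach \j in {1,...,4}
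  \draw[gray!60] (p\i) -- (h\j);
\draw[thick] (h1) -- node[below] {$6$} (h2);
\draw[thick] (h2) -- node[below] {$2$} (h3);
\draw[thick] (h3) -- node[below] {$4$} (h4);
\end{tikzpicture}
\caption{The path gadget of capacity four. Boxes show vacancy weights. Every set
of at most four ports has total weight $24$.}
\label{fig:path}
\end{figure}

To pass to perfect matchings we use a standard chain of triangles. Unlike the
dummy agents of \cite{ACJ}, it introduces no extra factor.

\begin{lemma}
\label{lem:perfect}
Given a multigraph and a set $U$ of its vertices, one can build in polynomial
time a simple graph whose perfect matchings are in bijection with the matchings
that cover every vertex outside $U$.
\end{lemma}

\begin{proof}
Suppose first that $U=\{v_1,\dots,v_k\}$ is nonempty. Add triangles
$x_iy_iz_i$ and edges $v_ix_i$ for $i\le k$, and edges $z_iy_{i+1}$ for $i<k$.
If the total number of vertices is now odd, attach a pendant vertex to $z_k$.

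Consider a matching of the multigraph that covers every vertex outside $U$. To
extend it by new edges, we must use $v_ix_i$ exactly for the uncovered $v_i$.
One or three vertices of each triangle must be matched outside it, and the
triangle then has a unique completion. This decides the edges $z_iy_{i+1}$ one
after another. What remains is $z_k$, a subset of $\{x_k,y_k\}$, and the pendant
vertex if there is one. The number of these vertices is even, so they have a
unique perfect matching. Thus the extension exists and is unique.

Finally, whether or not $U$ is empty, replace every edge by a path of length
three. This preserves the perfect matchings and makes the graph simple. \qed
\end{proof}

\begin{theorem}
\label{thm:four}
Let $I$ be a CHA instance in which every uncontested house has $c'(h)\le4$. One
can build in polynomial time a graph with exactly $\pop(I)\prod_hc'(h)!$ perfect
matchings.
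\end{theorem}

\begin{proof}
Take a vertex of vacancy weight $0$ for each free agent. For each house $h$ with
$c'(h)>0$, attach a gadget whose ports are the free agents $a$ with
$h\in\{f(a),s(a)\}$. If $h$ is uncontested, use the path gadget on $c'(h)$
copies. If $h$ is contested, use $c'(h)$ isolated copies of vacancy weight $0$;
then $F(S)=c'(h)!$ for $|S|=c'(h)$, and $F(S)=0$ otherwise.

Group the matchings of the whole graph according to the gadget that covers each
agent. Lemma~\ref{lem:cha} gives $Z=\pop(I)\prod_hc'(h)!$. Now replace each
integer edge weight by that many parallel edges. Replace each vacancy weight
$w>0$ by $0$, and join its vertex by $w$ parallel edges to a new vertex. Apply
Lemma~\ref{lem:perfect} with $U$ the set of these new vertices. \qed
\end{proof}

\subsection{Capacities Five and Above}

The next lemma is the easy part of the classical Hermite--Biehler theorem.

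\begin{lemma}
\label{lem:parts}
Consider a gadget of capacity $c=2n+\epsilon\ge2$, where $\epsilon\in\{0,1\}$.
Then $Q(y)=\sum_{j=0}^nF_{2j+\epsilon}\binom d{2j+\epsilon}y^j$ has only real
zeros.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:zeros}, every zero $\zeta$ of $P$ has $\re\zeta\le0$. Some
zero has $\re\zeta<0$, because the coefficients of $x^c$ and $x^{c-1}$ are
positive. For $\re x>0$ we have $|x-\zeta|\ge|x+\bar\zeta|$, with strict
inequality if $\re\zeta<0$. The zeros are closed under conjugation, so taking
the product gives $|P(x)|>|P(-x)|$. Hence
$2x^\epsilon Q(x^2)=P(x)+(-1)^\epsilon P(-x)$ is nonzero for $\re x>0$, and by
symmetry for $\re x<0$. All its zeros lie on the imaginary axis, so those of $Q$
are real. \qed
\end{proof}

For example, an exact gadget with $c=5$ and $d=25$ would have
$Q(y)=25+2300y+53130y^2$, whose discriminant is negative. So no graph simulates
a house with five places and $25$ applicants exactly.

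Let $\sigma\approx0.2032$ be the solution of $\ln\sigma=2\sigma-2$ in
$(0,1/2)$, and put
\[
\gamma=\sigma+\tfrac12\ln(1-\sigma)\approx0.0896 .
\]

\begin{theorem}
\label{thm:gen}
Exact gadgets of capacity $c$ exist for all $d>c$ if and only if $c\le4$.
Moreover,
\begin{enumerate}
\item[(i)] $\DG(c)\ge\sqrt{6/5}$ for all $c\ge5$, with equality for $c=5$, and
\item[(ii)] $\DG(c)=e^{\gamma c+O(\log c)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first sentence follows from the path gadgets and (i). Write
$c=2n+\epsilon$ as above. By Lemma~\ref{lem:parts}, we may apply
Lemma~\ref{lem:newton} with $k_j=2j+\epsilon$ and
$r_j=(2j+\epsilon)!\binom nj$.

\smallskip\noindent
(i) Take the indices $n-2,n-1,n$ and let $d\to\infty$. This gives
\[
\DG(c)^2\ \ge\ \frac{r_{n-1}^2}{r_{n-2}\,r_n}
=\frac{2n}{n-1}\cdot\frac{(c-2)(c-3)}{c(c-1)} .
\]
The right side is $2(c-2)/c$ for odd $c$ and $2(c-3)/(c-1)$ for even $c$. It is
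at least $6/5$ whenever $c\ge5$.

For $c=5$, put $\tau=120^{-1/2}$ and
$g(x)=(1+\tau x^2)(1+x+5\tau x^2+\tau x^3)$. By the Routh--Hurwitz criterion, a
cubic $\sum a_kx^k$ with positive coefficients and $a_1a_2>a_0a_3$ has all its
zeros in the left half-plane. So Theorem~\ref{thm:char} applies to $g$. The
values $q_0,\dots,q_5$ are $1,1,12\tau,12\tau,1,1$, and $12\tau=\sqrt{6/5}$.

\smallskip\noindent
(ii) With the convention $0\ln0=0$, define
\[
\varphi(t)=t\ln t-(1-t)\ln(1-t)-2\gamma t\quad(0\le t\le1),
\qquad \rho=\frac{e^{2-2\gamma}}{4n^2}.
\]
Stirling's formula gives, uniformly for $0\le j\le n$ and $\delta\in\{0,1\}$,
\begin{equation}
\label{eq:stirling}
\ln\left((2j+\delta)!\binom nj\rho^j\right)=n\,\varphi(j/n)+O(\log n).
\end{equation}
The equation for $\sigma$ gives $2\gamma=2+\ln(\sigma(1-\sigma))$. Therefore
\[
\varphi'(t)=\ln\frac{t(1-t)}{\sigma(1-\sigma)},\qquad
\varphi(\sigma)=-\ln(1-\sigma)-2\sigma=-2\gamma .
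\]
Also $\varphi(1-t)=-2\gamma-\varphi(t)$. So $\varphi$ takes the values
$0,-2\gamma,0,-2\gamma$ at the points $0,\sigma,1-\sigma,1$, and it is monotone
between consecutive points. In particular its range is $[-2\gamma,0]$.

For the lower bound, take $i=\lfloor\sigma n\rfloor$,
$j=\lfloor(1-\sigma)n\rfloor$ and $l=n$ in Lemma~\ref{lem:newton}. The ratio in
that lemma does not change if each $r_j$ is multiplied by $\rho^j$. By
\eqref{eq:stirling} it equals $e^{2\gamma n+O(\log n)}=e^{\gamma c+O(\log c)}$.

For the upper bound, apply Theorem~\ref{thm:char} to
\[
g(x)=\begin{cases}
(1+x)(1+\rho x^2)^n&\text{if $c$ is odd,}\\
(1+x)^2(1+\rho x^2)^{n-1}&\text{if $c$ is even.}
\end{cases}
\]
Let $0\le k\le c$ and $j=\lfloor k/2\rfloor$. Since $1/\rho=\Theta(n^2)$, the
coefficient of $x^k$ in $g$ is positive and within a factor $n^{O(1)}$ of
$\binom nj\rho^j$. By \eqref{eq:stirling},
$\ln q_k=n\varphi(j/n)+O(\log n)$. The distortion is thus at most
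$e^{2\gamma n+O(\log n)}$ for every $d$. \qed
\end{proof}

\noindent
\textbf{Remark:}
The dummy agents of \cite{ACJ} are shared between houses, and they rely on the
total number of occupants being known. This does not avoid our bounds. Suppose
one gadget serves a house of capacity $c$ with $d$ ports together with $2N$ unit
houses with one port each, where $N\ge c$. Suppose its signature is positive
exactly on the sets of $N$ ports that respect the capacity, and that its
positive values are within a factor $D$ of each other. Turn the $2N$ other ports
into ordinary vertices of vacancy weight $1$. We get a gadget of capacity $c$
with distortion at most $D\binom{2N}N/\binom{2N}{N-c}$, and this tends to $D$ as
$N\to\infty$. So the lower bounds of Theorems~\ref{thm:bip} and~\ref{thm:gen}
hold in the limit for such shared gadgets as well.

\section{Parity in Capacitated House Allocation problem}
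\label{sec:parity}

We now turn to reductions that may rebuild the whole instance. We use the
following result of Hirai and Namba on hafnians, which extends Valiant's
algorithm for the permanent modulo $2^k$ \cite{Val}.

\begin{lemma}[\cite{HN}]
\label{lem:hn}
For every fixed $k$, the number of perfect matchings of a graph can be computed
modulo $2^k$ in polynomial time.
\end{lemma}

The graph built in \cite{ACJ} multiplies the count by a factorial, which hides
its residue. Lemma~\ref{lem:perfect} avoids this.

\begin{theorem}
\label{thm:easy}
For every fixed $k$, $\pop(I)\bmod2^k$ can be computed in polynomial time for
HAT instances $I$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:perfect} to the graph $G^*$ of Lemma~\ref{lem:hat}, with
$U$ the set of houses outside $R$. Then apply Lemma~\ref{lem:hn}. \qed
\end{proof}

\subsection{Hardness of Counting Modulo Two}

The class $\parP$ \cite{PZ} consists of the problems of deciding whether a \#P
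function is odd. Deciding whether a 3-CNF formula has an odd number of
satisfying assignments is complete for it. We first reduce this problem to one
about orientations.

\begin{lemma}
\label{lem:orient}
Given a graph $H=(V,E)$ and $b:V\to\{1,2\}$ with $\sum_vb(v)=|E|$, it is
$\parP$-hard to decide whether $H$ has an odd number of orientations in which
every vertex $v$ has in-degree $b(v)$.
\end{lemma}

\begin{proof}
Take a 3-CNF formula. We may assume that every variable occurs in it. We work
with polynomials over $\mathbb F_2$ in commuting indeterminates called
\textit{items}, and we set the square of every item to zero. The square of every
linear form is then zero too. The \textit{top coefficient} of a polynomial is
the coefficient of the product of all items.

For each occurrence $o$ of a literal, take two items $t_o$ and $u_o$. For
$\beta\in\{0,1\}$, let $x_o(\beta)$ be $u_o$ if giving the variable the value
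$\beta$ makes this literal true, and $t_o$ otherwise. Let $\Phi$ be the product
of the factors
\[
\prod_ox_o(0)+\prod_ox_o(1)\ \text{ for each variable},\qquad
\prod_o(t_o+u_o)+\prod_ou_o\ \text{ for each clause},
\]
where $o$ ranges over the occurrences of that variable or in that clause.

Choosing a term in each variable factor amounts to choosing a truth assignment.
To complete the product of all items, the clause factors must then supply $t_o$
for each true occurrence and $u_o$ for each false one. A clause factor contains
each of the eight possible monomials once, except $\prod_ou_o$, which cancels.
Hence the top coefficient of $\Phi$ is the number of satisfying assignments
modulo $2$.

We rewrite $\Phi$ in three stages. Each rewriting uses fresh items and preserves
the top coefficient.

\begin{enumerate}
\item Every factor has the form $\prod_{i=1}^kL_i+\prod_{i=1}^kL'_i$ with linear
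forms $L_i,L'_i$. Replace it by
\[
\prod_{i=1}^k(L_iz_i+L'_iz_{i+1}),\qquad z_{k+1}=z_1 .
\]
To obtain $z_1\cdots z_k$ we must take all first terms or all second terms. So
the coefficient of $z_1\cdots z_k$ is the old factor.

\item Every factor now has the form $AB+CD$ with linear forms $A=L_i$, $B=z_i$,
$C=L'_i$, $D=z_{i+1}$. Put $T=C+D$, and let $e_2$ be the sum of the six pairwise
products of its four arguments. Replace the factor by
\[
e_2(y_1,y_2,y_3,y_4)\,(y_1+A+T)(y_2+B+T)(y_3+C)(y_4+D).
\]
The coefficient of $y_1y_2y_3y_4$ is
\[
e_2(A+T,B+T,C,D)=AB+CD+2(A+B)T+3T^2=AB+CD .
\]

\item While some item $x$ occurs in more than three factors, replace it by a new
item $x'$ in two of them, and add the factor $x+x'$. In a term of the top
coefficient the new factor supplies one of $x,x'$, and exactly one old factor
supplies the other. So these terms correspond bijectively to the old ones. The
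item $x'$ occurs three times, and $x$ occurs once less than before.
\end{enumerate}

After the second stage each item occurs in at least two factors. This is clear
for the $y_i$. Each $z_i$ plays the role of $D$ somewhere, and there it occurs
in both $y_1+A+T$ and $y_4+D$. Each $t_o$ and $u_o$ occurs among the factors
that come from its variable and among those that come from its clause, because
$A+T,B+T,C,D$ span the same space as $A,B,C,D$. After the third stage,
therefore, each item occurs in two or three factors. Each factor is a sum of
distinct items or is $e_2$ of four distinct items. The degrees of the factors
add up to the number of items, since this holds for $\Phi$ and each rewriting
preserves it.

Let $H$ be the incidence graph of factors and items. For a factor, let $b$ be its
degree as a polynomial. For an item, let $b$ be its number of occurrences minus
one. Then $b$ takes values in $\{1,2\}$ and sums to $|E|$. A term of the top
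coefficient is a way for each factor to supply $b$ of its items so that each
item is supplied once. Direct an edge towards the factor if the factor supplies
that item, and towards the item otherwise. This is a bijection between the terms
and the orientations with in-degrees $b$. The construction takes polynomial
time. \qed
\end{proof}

\begin{theorem}
\label{thm:hard}
Deciding whether a CHA instance has an odd number of popular matchings is
$\parP$-complete, even if all lists have length two and all capacities are at
most two. One may require in addition either that all first choices have
capacity one, or that all second choices have capacity one.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:cha} tests popularity in polynomial time, which gives membership
in $\parP$. Let $H$ and $b$ be as in Lemma~\ref{lem:orient}. Make each vertex
$v$ a house of capacity $b(v)$. For each edge $e=uv$, add a unit house $g_e$ and
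two agents with lists $[g_e,u]$ and $[g_e,v]$. For the second variant, reverse
all lists.

In both variants no house is both a first and a second choice, so $s(a)$ is the
second house on the list of $a$. The total capacity of the listed houses is
$2|E|$, which is the number of agents. By Lemma~\ref{lem:cha}, the popular
matchings are exactly the matchings that fill all these houses. In such a
matching one agent of each edge $e$ takes $g_e$ and the other takes an end of
$e$. Directing $e$ towards that end gives a bijection with the orientations of
in-degrees $b$. \qed
\end{proof}

The capacity bound cannot be lowered to one unless $\mathrm P=\parP$, by
\cite{MI}.

\begin{corollary}
\label{cor:global}
Fix $k\ge1$ and assume $\mathrm P\ne\parP$. No polynomial-time algorithm maps
every CHA instance $I$ with capacities at most two to a HAT instance $I'$ and a
positive integer $K$, not divisible by $2^k$, with $\pop(I')=K\pop(I)$. The same
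holds with the number of perfect matchings of a graph in place of $\pop(I')$.
\end{corollary}

\begin{proof}
Let $2^j$ be the largest power of two dividing $K$, so $j<k$. Then $\pop(I)$ is
even if and only if $2^{j+1}$ divides $K\pop(I)$. Theorem~\ref{thm:easy} or
Lemma~\ref{lem:hn} would decide this in polynomial time, and
Theorem~\ref{thm:hard} would give $\mathrm P=\parP$. \qed
\end{proof}

In particular, under the same assumption, the factor $\prod_hc'(h)!$ in
Theorem~\ref{thm:four} cannot be replaced by an odd one.

\bigskip\noindent
\textit{Conclusions:}
For gadgets with nonnegative weights that must serve any number of applicants,
exact simulation reaches capacity one with ties and capacity four with general
graphs. Beyond these thresholds the optimal distortion grows exponentially in
the capacity, at rates $1/e$ and $\gamma$. We have not found the exact value of
$\DG(c)$ for $c\ge6$. We also leave open whether a polynomial-time reduction
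from CHA to HAT that does not use such gadgets can multiply the count by a known
factor divisible by unboundedly large powers of two.

\end{document}
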